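# An elementary proof that Milyutin's estimate is exact

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $F$ be a mapping with closed graph from a complete metric space into a normed space, covering near a given point at a finite rate $r>0$. We prove that for every $\rho\in(0,r]$ some additive perturbation with Lipschitz constant $\rho$ lowers the rate to exactly $r-\rho$. The perturbation is locally of rank one except at the base point, and an example shows that this exception cannot be removed. For continuous single-valued maps this is a theorem of Ioffe. The proof given here is self-contained and works directly with the definition of covering. It applies without change to set-valued maps.

**Keywords:** metric regularity, covering at a linear rate, Lipschitz perturbation, radius of regularity.

## 1. Introduction

An inclusion $y\in F(x)$ is regular if a small change of $y$ can always be matched by a proportionally small change of $x$. Adding a Lipschitz map to $F$ may worsen the proportion, and a classical theorem bounds the loss. We are concerned with the fact that this bound is attained for each individual $F$.

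Throughout, $X$ is a metric space, $Y$ is a normed space, $F:X\rightrightarrows Y$ is a set-valued mapping and $\bar y\in F(\bar x)$. All balls $B(\cdot,\cdot)$ are closed. A *triple* of $F$ is any $(x,v,t)$ with $v\in F(x)$ and $t\ge0$. Its *size* is $d(x,\bar x)+\|v-\bar y\|+t$, and "small" always refers to size. The triple is *$a$-good* if
$$B(v,at)\subset F(B(x,t)),$$
and *$a$-bad* otherwise.

The *rate of covering* $\operatorname{Sur}F(\bar x,\bar y)$ is the supremum of those $a\ge0$ for which all sufficiently small triples are $a$-good. It is the reciprocal of the modulus of metric regularity (see Ioffe, 2000), and $F$ is called *regular* near $(\bar x,\bar y)$ if it is positive. For single-valued $F$ we write $\operatorname{Sur}F(\bar x)$.

The classical bound is due to Milyutin (see Dmitruk, Milyutin and Osmolovskii, 1980, and, for set-valued maps, Ioffe, 2000).

**Theorem 1.1.** *Let $X$ be complete and let $F$ have closed graph. If $H:X\to Y$ is $L$-Lipschitz near $\bar x$ and $L<\operatorname{Sur}F(\bar x,\bar y)$, then*
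$$\operatorname{Sur}(F+H)(\bar x,\bar y+H(\bar x))\ge \operatorname{Sur}F(\bar x,\bar y)-L .$$

Dontchev, Lewis and Rockafellar (2003) proved that in finite dimensions the rate of covering equals the infimum of the norms of the linear perturbations that destroy regularity. Ioffe (2003, Theorem 4.1) proved that the bound of Theorem 1.1 is attained by Lipschitz perturbations for every regular continuous single-valued map into a Banach space, and asked about set-valued maps. His proof estimates slopes by means of norming functionals. It then applies the slope criterion for regularity, which rests on Ekeland's variational principle. Gfrerer and Kruger (2023) answered his question for Asplund spaces $X$ and $Y$, using $\varepsilon$-coderivatives and the coderivative criterion.

Theorem 3.1 below contains Ioffe's theorem. It also answers his question for closed-graph maps from any complete metric space into any normed space, which to our knowledge is new. The proof uses no regularity criterion, variational principle, slope or dual space.

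The idea is as follows. Suppose that $F$ omits a value $y$ on a ball. Add to $F$ a cone-shaped bump supported by the whole ball, with Lipschitz constant below the rate of covering. The new map still omits $y$ on the ball, since otherwise the covering property of $F$ would let us undo the bump without leaving the ball. Meanwhile the bump has moved the value at the centre towards $y$.

The plan of summing radial bumps over disjoint balls that converge to $\bar x$ is Ioffe's. Gfrerer and Kruger also move their balls away from $\bar x$, by a different argument, and our check of the Lipschitz condition across two balls is the one in their Section 4. The new ingredients are the observation above and Lemma 2.1.

Two points in the printed statement of Ioffe's theorem need comment. First, it does not repeat that $X$ is complete. Completeness is assumed in the abstract and introduction of that paper and in the theorems invoked in its proof, and we assume it too. Second, it calls the perturbation *Lipschitz rank one*. This means that near each point, up to a diffeomorphism of $Y$, the perturbation has the form $\xi(\cdot)e$ with $\xi$ a real Lipschitz function and $e\in Y$. Gfrerer and Kruger (2023, Remark 3.1) noted that Ioffe's proof gives this only on $X\setminus\{\bar x\}$. We obtain the same property, and we show in Section 4 that the statement is false if rank one is required at $\bar x$ as well.

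## 2. Two consequences of the definition of covering

To keep the paper self-contained, we first recall the standard proof of Theorem 1.1 by the Lyusternik–Graves iteration.

*Proof of Theorem 1.1.* Fix $a$ with $L<a<\operatorname{Sur}F(\bar x,\bar y)$ and put $q=L/a$. Let $(x,v,t)$ be a sufficiently small triple of $F$, and let $\|y-v-H(x)\|\le(a-L)t$. Start from $(u_0,w_0)=(x,v)$. At each step put $w_{k+1}=y-H(u_k)$ and use covering at the rate $a$ to choose $u_{k+1}$ with
$$w_{k+1}\in F(u_{k+1}),\qquad d(u_{k+1},u_k)\le \|w_{k+1}-w_k\|/a\le(1-q)q^kt .$$
The last inequality follows by induction from the Lipschitz condition. It keeps $(u_k,w_k)$ in $B(x,t)\times B(v,at)$, so every step is possible. The points $u_k$ converge to some $u\in B(x,t)$, and $w_k\to y-H(u)$. As the graph is closed, $y\in F(u)+H(u)$. Thus all sufficiently small triples of $F+H$ are $(a-L)$-good. ∎

By definition, there are arbitrarily small $s$-bad triples whenever $s$ exceeds the rate of covering. We need to know that their balls can be chosen to miss $\bar x$.

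**Lemma 2.1.** *Let $0<r=\operatorname{Sur}F(\bar x,\bar y)<s<\infty$. Then there are arbitrarily small $s$-bad triples $(x,v,t)$ with $t<d(x,\bar x)$.*

*Proof.* A bad triple stays bad when $s$ increases, so we may assume $s<2r$. Choose $a<r$ with $2a\ge s$ and $3a+s>4r$. Suppose the lemma is false. Then all sufficiently small triples are $a$-good, and those with $t<d(x,\bar x)$ are even $s$-good.

Let $(x,v,t)$ be a small triple and let $y=v+(3a+s)te$ with $\|e\|\le1$. We pass from $v$ to $y$ in two steps. The triples used have size at most that of $(x,v,t)$ plus $(5+3a)t$, so they are small too.

If $d(x,\bar x)>t$, there is an $x'\in B(x,t)$ with $v'=v+ste\in F(x')$. Then
$$y\in B(v',3at)\subset F(B(x',3t)).$$

If $d(x,\bar x)\le t$, take $x'\in B(x,3t)$ with $v'=v+3ate\in F(x')$. When $d(x',\bar x)>t$, we have
$$y\in B(v',st)\subset F(B(x',t)).$$
Otherwise $d(x,x')\le2t$, and
$$y\in B(v',2at)\subset F(B(x',2t)).$$

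In every case $y\in F(B(x,4t))$. Hence $r\ge(3a+s)/4$, contrary to the choice of $a$. ∎

## 3. Exactness of the estimate

**Theorem 3.1.** *Let $X$ be a complete metric space and $Y$ a normed space. Let $F:X\rightrightarrows Y$ have closed graph (for instance, let $F$ be single-valued and continuous), and let $0<r=\operatorname{Sur}F(\bar x,\bar y)<\infty$. Then for every $\rho\in(0,r]$ there is a map $H:X\to Y$ with $H(\bar x)=0$ such that*
$$\operatorname{Sur}(F+H)(\bar x,\bar y)=r-\rho .$$
*The Lipschitz constant of $H$ equals $\rho$, both on $X$ and on every neighborhood of $\bar x$, and $H$ is Lipschitz rank one on $X\setminus\{\bar x\}$.*

*Proof.* **Step 1: the construction.** Fix numbers $s_n>r$ and $\rho_n\in(0,\rho)$ with $s_n\to r$ and $\rho_n\to\rho$. By Lemma 2.1, choose successively $s_n$-bad triples $(x_n,v_n,t_n)$ of size less than $1/n$ with $t_n<d_n:=d(x_n,\bar x)$. Write $B_n=B(x_n,t_n)$. We take the $n$-th triple so small that

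(i) $d_n+t_n<d_m-t_m$ for all $m<n$;

(ii) every triple $(u,w,\tau)$ of $F$ with $u\in B_n$, $w\in B(v_n,s_nt_n)$ and $\tau\le t_n$ is $\rho_n$-good.

Condition (ii) can be met because $\rho_n<r$. Since the chosen triples are bad, there are vectors $e_n$ with $\|e_n\|\le1$ and
$$y_n:=v_n+s_nt_ne_n\notin F(B_n). \tag{1}$$
With $\alpha^+=\max\{\alpha,0\}$, define
$$H(u)=\sum_{n}\rho_n\,\bigl(t_n-d(u,x_n)\bigr)^+e_n .$$

By (i), $d(x_n,x_m)>t_n+t_m$ for $n\ne m$. So the closed balls $B_n$ are disjoint. They also miss $\bar x$ and converge to it. Hence $H(\bar x)=0$, and every other point has a neighborhood meeting at most one $B_n$. This gives the rank one property on $X\setminus\{\bar x\}$.

Each term of the sum is $\rho$-Lipschitz. At most one term contributes to $H(u)-H(u')$ unless $u\in B_n$ and $u'\in B_m$ with $n\ne m$. In that case
$$\|H(u)-H(u')\|\le\rho\bigl(t_n+t_m-d(u,x_n)-d(u',x_m)\bigr)\le\rho\,d(u,u').$$
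Thus $H$ is $\rho$-Lipschitz on $X$.

**Step 2: the rate of $F+H$.** We claim that
$$y_n\notin(F+H)(B_n). \tag{2}$$
Suppose that $y_n\in F(u)+H(u)$ for some $u\in B_n$, and put $\tau=t_n-d(u,x_n)$. The point
$$w=y_n-\rho_n\tau e_n=v_n+(s_nt_n-\rho_n\tau)e_n$$
lies in $F(u)$ and in $B(v_n,s_nt_n)$. By (ii),
$$y_n\in B(w,\rho_n\tau)\subset F(B(u,\tau))\subset F(B_n).$$
This contradicts (1) and proves (2).

On the other hand,
$$y_n-\bigl(v_n+H(x_n)\bigr)=(s_n-\rho_n)t_ne_n .$$
So $(x_n,v_n+H(x_n),t_n)$ is an $(s_n-\rho_n)$-bad triple of $F+H$. The sizes of these triples tend to zero and $s_n-\rho_n\to r-\rho$. Therefore
$$\operatorname{Sur}(F+H)(\bar x,\bar y)\le r-\rho. \tag{3}$$

The reverse inequality is trivial if $\rho=r$ and follows from Theorem 1.1 otherwise. Theorem 1.1 and (3) also show that $H$ cannot have Lipschitz constant less than $\rho$ on any neighborhood of $\bar x$. ∎

**Remark 3.1.** Completeness of $X$ and closedness of the graph were used only in the last paragraph of the proof. Without them we still obtain a $\rho$-Lipschitz $H$ satisfying (3). In particular, an $r$-Lipschitz perturbation still destroys regularity.

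**Remark 3.2.** If $r=\infty$, no construction is needed. By Theorem 1.1, every Lipschitz perturbation leaves the rate infinite.

## 4. The rank one property at the base point

The following example shows that $X\setminus\{\bar x\}$ cannot be replaced by $X$ in Theorem 3.1, even for a linear operator on a Hilbert space.

**Example 4.1.** Let $X=Y=\ell^2$ and $\bar x=0$, and let $T$ be the diagonal operator with entries $1+1/k$, $k\ge1$. Then $\operatorname{Sur}T(0)=\|T^{-1}\|^{-1}=1$, while $\|T^{-1}z\|<\|z\|$ for every $z\ne0$.

Let $0<\rho\le1$. Suppose that near $0$ the map $H$ is $\rho$-Lipschitz and has the form $H(u)=\Phi(\xi(u)e)$, where $\xi$ is Lipschitz and $\Phi$ is a $C^1$ diffeomorphism. We may assume $e\ne0$, since the case $e=0$ is covered by $\xi=0$. Then $z=\Phi'(\xi(0)e)\,e$ is nonzero, and
$$H(u)-H(u')=(\xi(u)-\xi(u'))(z+o(1))\qquad\text{as }u,u'\to0 .$$
Choose $\theta$ with $\|T^{-1}z\|/\|z\|<\theta<1$. For $u,u'$ near $0$ we get
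$$\|T^{-1}(H(u)-H(u'))\|\le\theta\|H(u)-H(u')\|\le\theta\rho\|u-u'\| .$$
Now $T+H=T\circ(I+T^{-1}H)$, and $T(B(x,t))\supset B(Tx,t)$ for all $x$ and $t$. Theorem 1.1, applied to the identity, gives
$$\operatorname{Sur}(T+H)(0)\ge\operatorname{Sur}(I+T^{-1}H)(0)\ge1-\theta\rho>1-\rho .$$
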